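# Optimal Sample Complexity of Monte-Carlo Search by Best Arm Identification in Growing Single Rooted Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo search enlarges its graph while it samples, so the question it has to answer changes during the run. Pélissier, Nakamura and Tabata studied best arm identification (BAI) in a single rooted directed acyclic graph (SR-DAG) that gains $\lfloor t^b\rfloor$ nodes in $t$ steps. Their sample complexity bound has order $(\Gamma^{-2}\ln\frac1{\delta\Gamma})^{1/(1-b)}$, where $\Gamma$ is the larger of the accuracy $\varepsilon$ and the gap at the root. We give an algorithm that needs $O((\varepsilon^{-2}\ln\frac1\delta)^{1/(1-b)})$ samples under the same schedule. In the gap-dependent bound it replaces $\ln\frac1\Gamma$ by $\ln\ln\frac1\Gamma$. It also adapts to the gap of every leaf and tolerates linear growth. We prove matching lower bounds. The algorithm stops at a randomized time and hides half of its samples from the rule that chooses new nodes. If an arbitrary rule sees all visit counts, we show that the logarithm cannot be removed.

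**Keywords:** DAG, MCTS, BAI, BLI, sample complexity

## 1 Introduction

Monte-Carlo tree search alternates between evaluating leaves and creating new ones [Kocsis and Szepesvári, 2006]. When several sequences of moves reach one position, the searched object is a DAG. In the fixed confidence setting, the search must decide when its preferred first move is reliable. Growth makes this difficult: a new leaf may be better than every old one, and a carefully estimated leaf ceases to count once it receives a child.

Pélissier, Nakamura and Tabata [2019], henceforth PNT, introduced the BAI-exMCDS architecture for this problem. Their main result (Theorem 1) bounds the stopping time $\tau$ of their algorithm LUCB-exMCDS, asymptotically, by the large root $T$ of $\Gamma^2T=8T^b\ln(T^b/\delta)$. For fixed $b\in(0,1)$ this reads

$$\tau=O\left(\left[\frac{\ln(1/\delta)+\ln(1/\Gamma)}{\Gamma^2}\right]^{1/(1-b)}\right).\tag{1}$$

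The term $\ln(1/\Gamma)$ is the logarithm of the number of leaves, and comes from a union bound. The same union bound leads PNT to require $f(t)\ln f(t)\ll t$ for the number $f(t)$ of added nodes. We determine when this logarithm is necessary.

**Related work.** Kaufmann and Koolen [2017] and Huang et al. [2017] extended LUCB [Kalyanakrishnan et al., 2012] to fixed game trees, with a union bound over leaves. For a fixed set of arms, that union bound is avoidable [Even-Dar et al., 2006; Karnin et al., 2013; Jamieson et al., 2014]. These methods concentrate extra samples on a few surviving arms. In a growing DAG, those arms may be expanded before the extra samples are collected.

Streaming bandits allow arms to arrive [Assadi and Wang, 2020] and to expire [Braverman et al., 2026], but the number of samples between arrivals is not prescribed. Sleeping bandits [Kleinberg et al., 2010] and bandits with arriving arms [Zheng et al., 2026] do tie the arm set to the clock. Those works measure regret.

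Chen and Chen [2026] and Pelissier [2026] let the learner trade expansions against samples, using known envelopes for the unexplored part of the graph. The latter paper also validates a candidate on fresh data, without dividing the risk among a fixed set of competitors. This is the closest precedent for our separation of samples. To our knowledge, (1) has remained the best bound for a prescribed expansion schedule.

Two further ideas are borrowed. The observation that optimism is needed only for the best arm underlies lil'UCB [Jamieson et al., 2014] and LUCB++ [Simchowitz et al., 2017]. Answering at a random time to cope with an arbitrary sequence is the principle of selective prediction [Drucker, 2013; Qiao and Valiant, 2019].

**Our contribution.** We keep the schedule and the notion of correctness of PNT. We allow any addition rule, theirs included, and run it on half of the samples. Theorem 1 gives a non-asymptotic, leaf-by-leaf bound with no logarithm of the number of leaves. For fixed $b$ and a fixed initial graph, the orders of $\tau^{1-b}$ are as follows.

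| Result | Order of $\tau^{1-b}$ | Matching lower bound |
|---|---|---|
| PNT | $\Gamma^{-2}(\ln\frac1\delta+\ln\frac1\Gamma)$ | Theorems 3(a) and 4, for rules that see all visits |
| This paper, gap-dependent | $\Gamma^{-2}(\ln\frac1\delta+\ln\ln\frac1\Gamma)$ | Theorem 3, at $\varepsilon=0$ |
| This paper, all instances | $\varepsilon^{-2}\ln\frac1\delta$ | Theorem 3(a) |

We also show that the graph can grow linearly, at a rate of order $\varepsilon^2/\ln(1/\delta)$, for the same order of worst-case cost as a fixed graph. Beyond this order, the cost grows at least exponentially with the rate.

## 2 Best Arm Identification in a Growing SR-DAG

### 2.1 Formalism

**Growth.** Let $\mathcal D$ be a finite or countable DAG with a single root $s_0$. Every other node $\ell$ has an oracle returning independent values from an unknown law on $[0,1]$ with mean $\mu_\ell$. This covers both the terminal and the intermediate oracles of PNT. No relation is assumed between the mean of a node and those of its children.

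The search starts from a finite rooted subgraph $\mathcal D_0\ne\{s_0\}$ with $n_0$ leaves. A *schedule* is a known function $f$ with $f(0)=0$ and increments in $\{0,1\}$. Step $t\ge1$ has three parts.

1. If $f(t)>f(t-1)$, an *addition rule* `BAIAdd` inserts a new leaf, with the edges from its parents already present. These parents are no longer leaves. We write $\mathcal D_t$ for the resulting graph and $\mathcal L_t$ for its leaves.
2. The algorithm calls the oracle of one leaf in $\mathcal L_t$.
3. The algorithm may stop, setting $\tau=t$, and return a child $\hat s$ of the root.

At most $n(t)=n_0+f(t)$ nodes have been leaves by step $t$. Our upper bounds remain valid if additions cease because $\mathcal D$ is exhausted.

**Correctness.** The value $V_t(s)$ is the largest mean of a leaf reachable from $s$ in $\mathcal D_t$. Put $V_t=V_t(s_0)$. As in PNT, correctness refers to the graph built so far. An algorithm is *$(\varepsilon,\delta)$-correct* if, for all oracles,

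$$\mathbb P\big(\tau<\infty,\ V_\tau(\hat s)<V_\tau-\varepsilon\big)\le\delta .$$

Throughout, $0\le\varepsilon\le1$ and $0<\delta\le1/2$.

**Gaps.** Let $A_t(\ell)$ be the set of root children from which the leaf $\ell$ is reachable in $\mathcal D_t$. Let $\ell_t^*$ be a leaf of mean $V_t$, with ties broken in a fixed order. Define

$$\Delta_t=V_t-\max\{\mu_\ell:\ \ell\in\mathcal L_t,\ A_t(\ell)\ne A_t(\ell_t^*)\},$$

with $\Delta_t=1$ if the set is empty. When the best root child is unique, $\Delta_t$ is the gap $\Delta_*$ of PNT between the two best root children of $\mathcal D_t$. It can also be positive when several root children share the best leaf.

*Remark.* For tied root children, the supplement of PNT uses the distance to the next distinct value. That quantity cannot govern the stopping time in general. If the two best root children are distinct Bernoulli$(1/2)$ leaves, a $(0,\delta)$-correct algorithm stops with probability at most $2\delta$, by the argument for (5) in Appendix B.

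### 2.2 RLUCB-exMCDS

**Expansion policy.** Odd steps belong to a *scout*, an arbitrary sampling procedure that supplies statistics to `BAIAdd`. For example, one may use the sampling rule of PNT together with their addition rule, based on visit counts and RAVE scores. Even steps serve to certify an answer. There are two modes.

- In *split mode*, the scout and `BAIAdd` see only the calls and rewards of odd steps. This is our main algorithm.
- In *shared mode*, they may see all earlier calls and rewards.

Step $2u$ is called *move* $u$. *Epoch* $k\ge0$ consists of the $2^k$ moves with $2^k\le u<2^{k+1}$.

**Parameters.** Set

$$K=2\ln\frac4\delta,\qquad \alpha=\frac{\delta}{256K},\qquad \lambda=\ln\frac{16}\alpha=O\Big(\ln\frac1\delta\Big),$$

$$j^*=\min\{j\ge0:\ 2^{j+1}\varepsilon^2\ge16\lambda\},\qquad k^*=\min\{k\ge0:\ 2^k\varepsilon^2\ge256\,\lambda\, n(2^{k+2})\},$$

where $\min\emptyset=\infty$. Define weights

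$$w_j=\frac1{4(j+1)^2}+\frac{\mathbf 1\{j\ge j^*\}}{4(j-j^*+1)^2},\qquad v_k=\frac1{4(k+1)^2}+\frac{\mathbf 1\{k\ge k^*\}}{4(k-k^*+1)^2},$$

where a term with a vanishing indicator is zero. Each sequence sums to less than $1$. Let $M_k=1$ in split mode and $M_k=n(2^{k+2})$ in shared mode.

**Confidence intervals.** Only samples from even steps enter the intervals. For each leaf, number these samples $1,2,\dots$. *Block* $j\ge0$ consists of the $2^j$ samples numbered $2^j,\dots,2^{j+1}-1$.

At a move of epoch $k$, let $j$ be the last completed block of $\ell$. The interval $[\mathrm L_\ell,\mathrm U_\ell]$ is centered at the mean of this block alone and has radius

$$r(j,k)=\sqrt{\frac{\beta(j,k)}{2^{j+1}}},\qquad \beta(j,k)=\ln\frac{M_k}{\alpha v_kw_j}.$$

A leaf without samples has interval $(-\infty,\infty)$.

**Best arm identification policy.** A move of epoch $k$, at step $t$, proceeds as follows.

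1. Let the *leader* $x$ maximize $\mathrm U_\ell$ over $\mathcal L_t$. Let the *challenger* $y$ maximize $\mathrm U_\ell$ over the leaves with $A_t(\ell)\ne A_t(x)$.
2. The move *passes* if there is no challenger or if $\mathrm U_y\le\mathrm L_x+\varepsilon$.
3. Call $x$ or $y$, each with probability $1/2$. If there is no challenger, call $x$.
4. Toss an independent *stopping coin* with heads probability $\min(1,K2^{-k})$. If the move passed and the coin shows heads, stop and return any element of $A_t(x)$.

*Remark.* In split mode many intervals may be wrong at any given time, and stopping at the first passing move would not be justified. We prove that only a small fraction of the *moves* are misled. The stopping coin turns this fraction into an error probability.

### 2.3 Complexity term and upper bounds

For $\ell\in\mathcal L_t$ let $\Gamma_t(\ell)=\max(V_t-\mu_\ell,\ \Delta_t,\ \varepsilon)\le 1$. Define

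$$H(T)=\sum_\ell\ \max\big\{\Gamma_t(\ell)^{-2}:\ T/4<t\le T,\ \ell\in\mathcal L_t\big\},$$

where the sum is over the nodes that are leaves at some step in $(T/4,T]$. To define $H(T)$ for all $T$, let the run continue past $\tau$.

**Theorem 1.** *For every SR-DAG, schedule, scout and addition rule, RLUCB-exMCDS is $(\varepsilon,\delta)$-correct. More precisely, with probability at least $1-\delta$ it returns no wrong answer, and $\tau\le T$ for every integer $T\ge4$ satisfying one of the following conditions:*

- *(a) in split mode, $\ T\ge2^{11}H(T)\,(\lambda+4\ln\log_2T)$;*
- *(b) in split mode, $\ \varepsilon^2\,T\ge2^{11}\,\lambda\, n(T)$;*
- *(c) in shared mode, $\ T\ge2^{11}H(T)\,(\lambda+4\ln\log_2T+\ln n(T))$.*

The proof is in Appendix A. Part (c) is a non-asymptotic version of (1) with individual gaps. Parts (a) and (b) give the improved rates.

**Corollary 2.** *In split mode, the following hold on the event of Theorem 1.*

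*(i) If $f(t)=\lfloor t^b\rfloor$ with $0<b<1$, and $\varepsilon>0$, then*
$$\tau\le\left\lceil\max\left\{\frac{2^{12}\lambda n_0}{\varepsilon^2},\ \Big(\frac{2^{12}\lambda}{\varepsilon^2}\Big)^{1/(1-b)}\right\}\right\rceil .$$

*(ii) For the same schedule, $\Gamma\in(0,1]$ and a constant $C_b$ depending only on $b$, let*
$$T=\left\lceil C_b\,\frac{n_0}{\Gamma^2}\Big(\ln\frac1\delta+\ln\ln\frac{16n_0}\Gamma\Big)+C_b\Big[\frac1{\Gamma^2}\Big(\ln\frac1\delta+\ln\ln\frac{16}\Gamma\Big)\Big]^{1/(1-b)}\right\rceil .$$
*If $\max(\Delta_t,\varepsilon)\ge\Gamma$ for $T/4<t\le T$, then $\tau\le T$.*

*(iii) If $\varepsilon>0$ and $f(t)\le\rho t$ with $\rho\le\varepsilon^2/(2^{12}\lambda)$, then $\tau\le\lceil2^{12}\lambda n_0/\varepsilon^2\rceil$.*

*Proof.* In (i) and (iii), each of the two terms of $n(T)=n_0+f(T)$ accounts for at most half of the left side of condition (b). In (ii) we have $H(T)\le(n_0+T^b)/\Gamma^2$. Condition (a) therefore holds once $T/n_0$ and $T^{1-b}$ are both at least $2^{12}\Gamma^{-2}(\lambda+4\ln\log_2T)$. For large $C_b$, these two inequalities hold for all $T$ beyond the first and the second displayed term, respectively. ∎

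*Remark.* The algorithm does not know $\Gamma$, and the best root child may change during the run. Theorem 1(a) can be much stronger than the corollary. Suppose that $\max(\Delta_t,\varepsilon)\ge\Gamma$ throughout, and that all but a fixed number of nodes stay a fixed distance below $V_t$ while they are leaves. Then $H(T)=O(\Gamma^{-2}+n(T))$. For fixed $n_0,b,\delta$ we get $\tau=O(\Gamma^{-2}\ln\ln\frac1\Gamma)$ as $\Gamma\to0$, without the exponent $1/(1-b)$.

### 2.4 Lower bounds

Here $\delta\le1/20$. Algorithms may be randomized, and may know the DAG, the schedule and the addition rule. The first result concerns a growth that is fixed in advance, so it applies to both modes.

**Theorem 3.** *For every schedule and every $n_0\ge2$, there is a deterministic sequence $(\mathcal D_t)$ on which every $(\varepsilon,\delta)$-correct algorithm satisfies the following.*

*(a) For $\varepsilon<\Delta\le1/4$, there is a Bernoulli instance with $\Delta_t=\Delta$ for all $t$, on which $\mathbb P(\tau\le T)\ge1/2$ implies*
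$$\sum_{t=1}^T\frac1{n(t)}\ \ge\ \frac{\ln(1/\delta)}{180\,\Delta^2}.$$

*(b) Let $\varepsilon=0$, $n_0=2$ and $f(t)=\lfloor t^b\rfloor$ with $0<b<1$. There are arbitrarily small $\Delta>0$, each with an integer*
$$T\ge\Big(\frac{1-b}{80\,\Delta^2}\ln\ln\frac1\Delta\Big)^{1/(1-b)}$$
*and a Bernoulli instance, such that $\Delta_t=\Delta$ for $T/4<t\le T$ and $\mathbb P(\tau\le T)<1/2$.*

The proof is in Appendix B. For $f(t)=\lfloor t^b\rfloor$, the sum in (a) is at most $\min\{T/n_0,\ T^{1-b}/(1-b)\}$. Take $\Delta=2\varepsilon$ with $0<\varepsilon\le1/8$ and compare with Corollary 2(i). The worst-case number of samples needed to stop with probability $1-\delta$ is then

$$\Theta_b\left(\frac{n_0}{\varepsilon^2}\ln\frac1\delta+\Big(\frac1{\varepsilon^2}\ln\frac1\delta\Big)^{1/(1-b)}\right).$$

Part (b) shows that the term $\ln\ln(16/\Gamma)$ in Corollary 2(ii) is necessary under the hypothesis of that corollary.

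For $f(t)=\lfloor\rho t\rfloor$, the sum in (a) is at most $\rho^{-1}\ln(1+\rho T/(n_0-1))$. Hence

$$T\ge\frac{n_0-1}\rho\left(\exp\Big(\frac{\rho\ln(1/\delta)}{720\,\varepsilon^2}\Big)-1\right),$$

and the rate in Corollary 2(iii) has the optimal order.

The next result explains why samples are hidden from the addition rule.

**Theorem 4.** *There is an absolute constant $N_0$ with the following property. Let $n_0\ge N_0$, $\varepsilon<\Delta\le1/4$, $T\in\mathbb N\cup\{\infty\}$ and $c=1/5000$. Assume that*

$$\#\{t\le T:\ n(t)=m\}\le c\,\Delta^{-2}\ln m\qquad\text{for every }m\ge n_0.\tag{2}$$

*Then there are an SR-DAG, a deterministic addition rule that reads only the total number of calls to each leaf, and a Bernoulli instance with $\Delta_t=\Delta$ for all $t$, on which every algorithm that is $(\varepsilon,\delta)$-correct under this rule has*
$$\mathbb P(\tau<\infty,\ \tau\le T)\le2\delta+1/10 .$$

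The proof is in Appendix C. For $f(t)=\lfloor t^b\rfloor$ and $\Delta\le cb/2$, condition (2) holds with

$$T=\Big\lfloor\big(\tfrac12cb^2\Delta^{-2}\ln(1/\Delta)\big)^{1/(1-b)}\Big\rfloor .$$

Indeed, a run of steps with constant $n(\cdot)$ that ends at $t\le T$ has length at most $2t^{1-b}/b$. If $t<1/\Delta$, this is at most $c\Delta^{-2}$. Otherwise it is at most $cb\Delta^{-2}\ln(1/\Delta)\le c\Delta^{-2}\ln n(t)$. Together with Theorem 3(a), this shows that (1) has the optimal worst-case order for rules that see all visits.

For a linear schedule, (2) holds with $T=\infty$ once $n_0$ is large. A correct algorithm then never stops with probability at least $4/5$, in contrast with Corollary 2(iii).

## 3 Best Leaf Identification

In best leaf identification (BLI) the answer is a leaf. PNT prove correctness of their BLI algorithm, without a bound on its stopping time.

**Corollary 5.** *Replace $A_t(\ell)$ by $\{\ell\}$ in the algorithm and in the definition of $\Delta_t$. Then Theorem 1 and Corollary 2 hold for the task of returning a leaf of $\mathcal L_\tau$ with mean at least $V_\tau-\varepsilon$.*

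*Proof.* The sets $A_t(\ell)$ enter Appendix A only through Lemma 6. Its proof applies unchanged, since $A_t(x)=A_t(\ell_t^*)$ now means $x=\ell_t^*$. ∎

## 4 Summary and Discussion

We determined the order of the worst-case sample complexity of BAI in an SR-DAG that grows like $t^b$. The logarithm of the number of leaves is the cost of letting the expansion depend on the samples that certify the answer. It disappears when the two use separate samples and the stopping time is randomized.

**Future directions.** Our numerical constants are large and have not been optimized, so the comparison with (1) concerns orders for fixed $b$. Theorem 4 uses a worst-case addition rule. It leaves open whether the particular rule of PNT could see all samples without the logarithmic loss. Growing graphs with both MAX and MIN nodes are also not covered.

# Supplementary materials

## A Proof of Theorem 1

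Draw all rewards in advance, in two independent tables: one for odd steps and one for moves. Consider the run continued forever. It is independent of the stopping coins, which only determine where it is cut. In this appendix, "call" always means a call made at a move.

We use the following terms for a move at step $t$, with intervals taken before its call.

- The move is *sound* if the intervals of $x$, of $y$ (if it exists) and of $\ell_t^*$ contain their means.
- A leaf $\ell$ is *wide* if the radius of its interval exceeds $\Gamma_t(\ell)/4$.
- The move is *slow* if $x$ or $y$ is wide.

Let $B_k$ be the number of unsound moves in epoch $k$. Let $W_k$ be the number of calls to wide leaves in epoch $k$.

### A.1 Sound moves

**Lemma 6.** *(i) If a sound move passes, then $V_t(s)\ge V_t-\varepsilon$ for every $s\in A_t(x)$. (ii) A sound move that is not slow passes.*

*Proof.* (i) If $A_t(x)=A_t(\ell_t^*)$, then $V_t(s)=V_t$. Otherwise $\ell_t^*$ is eligible as a challenger, so

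$$V_t\le\mathrm U_{\ell_t^*}\le\mathrm U_y\le\mathrm L_x+\varepsilon\le\mu_x+\varepsilon\le V_t(s)+\varepsilon .$$

(ii) We may assume that $y$ exists. Put $G=\max(\Delta_t,\varepsilon)$. Since $\mathrm U_x\ge\mathrm U_{\ell_t^*}\ge V_t$ and $x$ is not wide,

$$V_t-\mu_x\le\mathrm U_x-\mathrm L_x\le\Gamma_t(x)/2 .$$

Radii are positive, so $\Gamma_t(x)>0$ and $V_t-\mu_x<\Gamma_t(x)$. This forces $\Gamma_t(x)=G$.

If $G=\varepsilon$, then $\mathrm U_y\le\mathrm U_x\le\mathrm L_x+\varepsilon$.

Otherwise $G=\Delta_t$ and $V_t-\mu_x<\Delta_t$, so $A_t(x)=A_t(\ell_t^*)$. It follows that $V_t-\mu_y\ge\Delta_t$ and $\Gamma_t(y)=V_t-\mu_y$. As $y$ is not wide,

$$\mathrm U_y\le\mu_y+\tfrac12(V_t-\mu_y)\le V_t-\tfrac12\Delta_t\le\mathrm U_x-\tfrac12\Delta_t\le\mathrm L_x .\qquad∎$$

### A.2 Counting unsound moves

The next lemma replaces the union bound over leaves. A misleading block is in use for a number of calls proportional to its length. The calls already spent on that leaf pay for them.

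**Lemma 7.** *In both modes, $\mathbb E B_k\le18\,\alpha v_k2^k$.*

*Proof.* Fix $k$. Call block $j$ of a node $\ell$ *faulty* if its mean in the table differs from $\mu_\ell$ by more than $r(j,k)$. By Hoeffding's inequality, this has probability at most $2\alpha v_kw_j/M_k$.

Let $S_j$ be the number of nodes whose block $j$ has been begun by the end of epoch $k$. Let $F_j$ be the number of these blocks that are faulty. Whether a given block is begun by then is decided before any of its entries is read, so this event is independent of those entries. Summing over nodes gives

$$\mathbb EF_j\le\frac{2\alpha v_kw_j}{M_k}\,\mathbb ES_j .\tag{3}$$

Each node counted by $S_j$ has received at least $2^j$ calls, and there have been fewer than $2^{k+1}$ moves. Thus $S_j\le2^{k+1-j}$. Also $S_j\le n(2^{k+2})$.

*Leader and challenger.* A leaf receives at most $2^{j+1}$ calls while $j$ is its last completed block. The expected number of calls in epoch $k$ to a leaf whose interval misses its mean is therefore at most

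$$\sum_j2^{j+1}\,\mathbb EF_j\le\sum_j2^{j+1}\cdot2\alpha v_kw_j\cdot2^{k+1-j}\le8\alpha v_k2^k .$$

If the interval of $x$ or $y$ misses its mean, the move makes such a call with conditional probability at least $1/2$. The expected number of these moves is thus at most $16\alpha v_k2^k$.

*Best leaf.* Fix a move of epoch $k$, at step $t$. In split mode, $\mathcal D_t$ and hence $\ell_t^*$ are independent of the table used by the moves. The probability that $\ell_t^*$ has any faulty block is then at most $\sum_j2\alpha v_kw_j\le2\alpha v_k$.

In shared mode, a miss at $\ell_t^*$ implies $\sum_jF_j\ge1$. By (3) and $S_j\le M_k$, this also has probability at most $2\alpha v_k$.

Summing over the $2^k$ moves adds $2\alpha v_k2^k$ in either mode. ∎

### A.3 Counting calls to wide leaves

Call epoch $k$ *ready* if $2^k\ge256\lambda$ and $W_k\le2^k/8$.

**Lemma 8.** *On every run, if $T$ satisfies (a), (b) or (c), then some ready epoch ends by step $T$.*

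*Proof.* Choose $k$ with $2^{k+2}\le T<2^{k+3}$. The steps of epoch $k$ lie in $(T/4,T]$, and $2^k>T/8$. Note that a call made while $j$ is the last completed block of a leaf draws a sample numbered less than $2^{j+2}$.

*Conditions (a) and (c).* Let $\bar\beta$ be the factor in parentheses in the condition. Blocks used in epoch $k$ have $j\le k$, so

$$\beta(j,k)\le\lambda+4\ln(k+1)+\ln M_k\le\bar\beta .$$

Let $\gamma_\ell^{-2}$ be the term of $\ell$ in $H(T)$. If $\ell$ is wide with last completed block $j$, then $2^{j+1}<16\bar\beta/\gamma_\ell^2$. So any call to $\ell$ in this epoch made while it is wide draws a sample numbered at most $32\bar\beta/\gamma_\ell^2$. This includes a first sample. Hence

$$W_k\le32\bar\beta H(T)\le T/64\le2^k/8 .$$

Since $H(T)\ge1$, we also have $2^k\ge256\lambda$. Epoch $k$ is ready.

*Condition (b).* We have $2^k\varepsilon^2\ge256\lambda n(2^{k+2})$, so $k^*\le k$. For $i\ge0$,

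$$\beta(j^*+i,k^*)\le\lambda+2\ln(i+1)\le2^i\lambda,\qquad\text{hence}\qquad r(j^*+i,k^*)^2\le\frac\lambda{2^{j^*+1}}\le\frac{\varepsilon^2}{16}.$$

In epoch $k^*$, a leaf that has completed block $j^*$ is therefore never wide. Calls to wide leaves draw samples numbered less than $2^{j^*+1}$, and $2^{j^*+1}<32\lambda/\varepsilon^2$ by minimality of $j^*$. Thus

$$W_{k^*}\le32\lambda\,n(2^{k^*+2})/\varepsilon^2\le2^{k^*}/8 .$$

The definition of $k^*$ also gives $2^{k^*}\ge256\lambda$. Epoch $k^*$ is ready. ∎

### A.4 Conclusion of the proof

We exclude four events, each of probability at most $\delta/4$.

1. *Some unsound move has a stopping coin showing heads.* By independence of the coins and Lemma 7, the probability is at most $\sum_kK2^{-k}\,\mathbb EB_k\le18\alpha K\le\delta/4$.

2. *Some epoch has $B_k>2^k/8$.* By Markov's inequality, the probability is at most $\sum_k144\alpha v_k\le\delta/4$, since $K>4$.

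3. *Some epoch with $2^k\ge256\lambda$ has more than $2W_k+2^k/8$ slow moves.* For a move $u$ put
$$X_u=\tfrac12\mathbf 1\{u\text{ is slow}\}-\mathbf 1\{u\text{ calls a wide leaf}\}\in[-\tfrac12,\tfrac12].$$
Its conditional mean given the past is nonpositive. By the Azuma–Hoeffding inequality, the sum of the $X_u$ over epoch $k$ exceeds $2^k/16$ with probability at most $\exp(-2^k/128)$. These probabilities sum to at most $2e^{-2\lambda}\le\delta/4$.

4. *A first ready epoch exists, at least half of its moves pass, and all its passing moves have tails.* This epoch $k$ and its passing moves are independent of the coins. The probability is at most $(1-\min(1,K2^{-k}))^{2^k/2}\le e^{-K/2}=\delta/4$.

Suppose none of these occurs. By 1 and Lemma 6(i), no wrong answer is returned.

If $T$ satisfies a condition of the theorem, the first ready epoch $k$ ends by step $T$, by Lemma 8. By 2 and 3, it has at most $2^k/8$ unsound moves and at most $3\cdot2^k/8$ slow moves. By Lemma 6(ii), at least half of its moves pass. By 4, one of them has heads, so $\tau\le T$. ∎

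## B Proof of Theorem 3

### B.1 Construction and change of measure

The root has two children, $a$ and $a'$. The node $a$ is a terminal leaf of mean $1/2$. All remaining nodes are children of $a'$, grouped in *generations* $k=0,1,\dots$ of sizes $m_k=h2^k$, where $h=n_0-1$.

Generation $0$ is present in $\mathcal D_0$, and the others are added in order. The last node of generation $k+1$ is also a child of every node of generation $k$. Its arrival therefore removes generation $k$ from the leaves.

At each step, the leaves below $a'$ form one complete generation $k$, called *current*, and a possibly empty part of generation $k+1$. Moreover $n(t)\le1+h(2^{k+2}-1)\le4m_k$. So **every generation with a leaf at step $t$ has size at least $n(t)/4$.**

We use Lemma 1 of Kaufmann, Cappé and Garivier [2016]. Let $P,Q$ be Bernoulli instances with means $\mu,\mu'$. Let $N_\ell$ count the calls to $\ell$ up to step $\min(\tau,T)$, and let $F$ be an event determined by that step. The lemma states that $\mathrm{kl}(P(F),Q(F))\le\sum_\ell\mathbb E_P[N_\ell]\,\mathrm{kl}(\mu_\ell,\mu'_\ell)$, where $\mathrm{kl}$ is the binary relative entropy. Also $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$.

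Now let $I=(I_k)$ consist of independent uniform nodes, one in each generation. Suppose that $P$ is fixed, and that $Q_I$ differs from $P$ only at nodes $I_k$, with divergence at most $d$ at each. A leaf called at step $t$ under $P$ belongs to $I$ with probability at most $4/n(t)$. Averaging over $I$ gives

$$P(F)\ \mathbb E_I\ln\frac1{Q_I(F)}\ \le\ \ln2+4d\sum_{t=1}^T\frac1{n(t)} .\tag{4}$$

### B.2 Part (a)

Under $P$, all generation nodes have mean $1/2-\Delta$. Under $Q_I$, the nodes $I_k$ are raised to $1/2+\Delta$. At every step, the only correct answer is $a$ under $P$ and $a'$ under $Q_I$.

For $F=\{\tau\le T,\ \hat s=a\}$ we get $P(F)\ge1/2-\delta\ge0.45$ and $Q_I(F)\le\delta$. For $\Delta\le1/4$, the divergence is $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2$. By (4) and $\delta\le1/20$,

$$36\Delta^2\sum_{t\le T}\frac1{n(t)}\ge0.45\ln\frac1\delta-\ln2\ge\frac15\ln\frac1\delta .\qquad∎$$

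### B.3 Part (b)

We sum stopping probabilities over disjoint time scales, as in the iterated-logarithm lower bounds for a single mean [Farrell, 1964; Chen and Li, 2015].

Here $h=1$ and $t^b\le n(t)\le3t^b$. Fix a multiple $R$ of $4$ with $R\ge4\cdot12^{1/b}$, and let $T_r=R^r$. Let $\mathcal G_r$ be the set of generations with a leaf at some step in $(T_r/4,T_r]$. For $k\in\mathcal G_r$,

$$m_k\ge\tfrac14(T_r/4)^b\ge3T_{r-1}^b\ge n(T_{r-1}).$$

The first node of generation $k$ arrives when $n(t)=m_k+1$, hence after step $T_{r-1}$. In particular, the sets $\mathcal G_r$ are disjoint.

Define $\theta_r>0$ by $\theta_r^2=(1-b)\ln r/(40\,T_r^{1-b})$. Fix $r_0\ge2$ such that $\theta_r\le1/4$ for all $r\ge r_0$. Under $Q_I$, for $r\ge r_0$ and $k\in\mathcal G_r$, the nodes of generation $k$ other than $I_k$ have mean $1/2-\theta_r$. All other nodes have mean $1/2$.

Under $Q_I$ the two root children tie at every step. An arbitrarily small increase of $\mu_a$ makes the answer $a'$ wrong, and an arbitrarily small decrease makes $a$ wrong. Probabilities of events determined by a fixed step are continuous in $\mu_a$. So each answer is returned by any fixed step with $Q_I$-probability at most $\delta$, and

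$$Q_I(\tau<\infty)\le2\delta .\tag{5}$$

Obtain $P_{I,r}$ from $Q_I$ by lowering the nodes $I_k$, $k\in\mathcal G_r$, to $1/2-\theta_r$. This instance has $\Delta_t=\theta_r$ on $(T_r/4,T_r]$. It does not depend on $(I_k)_{k\in\mathcal G_r}$, and it agrees with $Q_I$ up to step $T_{r-1}$.

Suppose that $P_{I,r}(\tau\le T_r)\ge1/2$ for all $I$ and all large $r$. By (5), the event $F_r=\{T_{r-1}<\tau\le T_r\}$ then has $P_{I,r}(F_r)\ge2/5$. Apply (4) with $d=4\theta_r^2\ge\mathrm{kl}(\frac12-\theta_r,\frac12)$, holding the coordinates of $I$ outside $\mathcal G_r$ fixed, and then average over them:

$$\frac25\,\mathbb E_I\ln\frac1{Q_I(F_r)}\le\ln2+\frac{16\,\theta_r^2\,T_r^{1-b}}{1-b}=\ln2+\frac25\ln r .$$

By Jensen's inequality, $\mathbb E_IQ_I(F_r)\ge2^{-5/2}/r$. The events $F_r$ are disjoint and this series diverges, a contradiction.

So for infinitely many $r$, some $I$ has $P_{I,r}(\tau\le T_r)<1/2$. For large $r$ we have $T_r\ge1/\theta_r$, and so $\ln\ln(1/\theta_r)\le\ln\ln T_r\le2\ln r$. Since $\theta_r\to0$, taking $\Delta=\theta_r$ and $T=T_r$ proves the claim. ∎

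## C Proof of Theorem 4

The addition rule expands any leaf that has been called often. No leaf can then be examined closely, and a sparse set of better leaves is undetectable. We prove this by the second moment method for sparse mixtures [Ingster and Suslina, 2003].

It suffices to treat finite $T$, since neither the construction nor the bounds depend on $T$. Below, $o(1)$ denotes quantities that tend to $0$ as $h=n_0-1\to\infty$, uniformly in everything else.

**The addition rule.** Use the generations of Appendix B.1, and put $g_k=c\Delta^{-2}\ln(4m_k)$. In addition to the edges described there, each new node becomes a child of every leaf that belongs to some generation $k$ and has been called more than $8g_k$ times.

This is an addition rule in a fixed SR-DAG. Rank the generation nodes in order of arrival. For each non-initial rank $i$ and each set $S$ of smaller ranks, let $\mathcal D$ contain a copy of node $i$ whose parents are $a'$ and all copies of the nodes with rank in $S$. Copies of one rank have the same oracle law. The rule selects the appropriate copy, and we identify it with its rank.

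Generation $k$ has leaves only at steps with $n(t)\le4m_k$. By (2), up to step $T$ there are at most $4m_kg_k$ such steps, and at most $g_k$ of them occur without an intervening addition. Two facts follow, up to step $T$.

- A node of generation $k$ is called at most $9g_k$ times.
- At most $m_k/2$ nodes of generation $k$ exceed $8g_k$ calls. So while it is current, generation $k$ has at least $m_k/2$ leaves.

We may therefore generate the run from the algorithm's random seed, the rewards of $a$, and a table with a row of $\lfloor9g_k\rfloor$ rewards for each node of generation $k$. Only the finitely many generations begun by step $T$ are needed.

**Two close laws.** Under $P$, every generation node has mean $1/2-\Delta$. This is the instance of the theorem. Under the mixture $Q$, each node of generation $k$ is independently *raised* to mean $1/2+\Delta$ with probability $q_k=m_k^{-2/3}$.

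Let $Z_\ell$ be the likelihood ratio, raised against unraised, of the entire row of a node $\ell$ in generation $k$. Then $\mathbb E_PZ_\ell=1$. For $h\ge4$ and $\Delta\le1/4$,

$$\mathbb E_PZ_\ell^2=\mathbb E_PZ_\ell^{-1}=\Big(1+\frac{16\Delta^2}{1-4\Delta^2}\Big)^{\lfloor9g_k\rfloor}\le e^{198\Delta^2g_k}=(4m_k)^{198c}\le m_k^{1/12}.\tag{6}$$

The law of the table under $Q$ has density $\prod_k\prod_{\ell}(1-q_k+q_kZ_\ell)$ with respect to its law under $P$, where $\ell$ ranges over generation $k$. The second moment of this density is at most

$$\prod_k\big(1+q_k^2m_k^{1/12}\big)^{m_k}\le\exp\Big(\sum_km_k^{-1/4}\Big)=1+o(1).$$

By the Cauchy–Schwarz inequality, the two laws of the table are at total variation distance $o(1)$. The same then holds for the two laws of the run.

**A raised leaf is present at the stopping time.** Let $G$ be the event that, for every $k$, at most $m_k/4$ nodes of generation $k$ have $Z_\ell<m_k^{-1/6}$. By (6) and Markov's inequality, $P(Z_\ell<m_k^{-1/6})\le m_k^{-1/12}$. A second use of Markov's inequality gives

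$$P(G^c)\le4\sum_km_k^{-1/12}=o(1).$$

Since $G$ depends only on the table, $Q(G^c)=o(1)$ as well.

Under $Q$, condition on the table, the seed and the rewards of $a$. This determines the whole run, because the addition rule reads only call counts. Conditionally, the nodes are raised independently, with probabilities $q_kZ_\ell/(1-q_k+q_kZ_\ell)$. This expression increases with $Z_\ell$, and it is at least $m_k^{-5/6}$ when $Z_\ell\ge m_k^{-1/6}$.

On $G\cap\{\tau\le T\}$, the generation $k$ that is current at step $\tau$ has at least $m_k/2-m_k/4$ leaves with $Z_\ell\ge m_k^{-1/6}$. The conditional probability that none of them is raised is at most

$$\exp(-m_k^{1/6}/4)\le\exp(-h^{1/6}/4)=o(1).$$

**Conclusion.** Let $F=\{\tau\le T,\ \hat s=a\}$. The answer $a$ is wrong whenever $\mathcal L_\tau$ contains a raised node. Averaging the correctness guarantee over the mixture gives $Q(F)\le\delta+o(1)$, and hence $P(F)\le\delta+o(1)$.

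Under $P$ the answer $a'$ is always wrong. Therefore

$$P(\tau\le T)\le P(F)+\delta\le2\delta+o(1).$$

Choosing $N_0$ so that the last term is at most $1/10$ completes the proof. ∎
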